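\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{A Short Proof of the Noise-Induced Phase Transition\\
on Fixed Connected Graphs and Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the phase transition found by Liu, Yadav,
Sehgal, Olson, Liu, and Elia. In their model, each of finitely many
agents repeatedly adopts the sign of its neighborhood average plus an
independent noise, uniform on $[-\eta,\eta]$. On a fixed connected graph
whose neighborhoods have at most $D$ nodes, the agents agree with
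probability one if $1-2/D<\eta\le1$. On an Erd\H{o}s--R\'enyi graph
drawn afresh at every step, they do so if $0<\eta\le1$. In both cases
the expected sum of the values tends to zero if $\eta>1$, and in the
random case it is divided by exactly $\eta$ at each step. We obtain the
two agreement statements from one maximum principle, and the two decay
statements from one linear recursion. The proof uses no stationary
distribution, no convergence theorem for Markov chains, and no
enumeration of graphs. It also gives an explicit decay bound for fixed
graphs.
\end{abstract}

\section{Introduction}

A group of interacting agents undergoes a phase transition when its
long-run behavior changes abruptly at a critical value of some
parameter. Often the parameter is a noise level, with order below the
critical value and disorder above it.

Vicsek \emph{et al.} \cite{vicsek} observed such a transition in
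simulations of particles that average the headings of their neighbors.
Jadbabaie \emph{et al.} \cite{jlm} proved alignment for a noiseless
linear version under a connectivity assumption, and Hatano and Mesbahi
\cite{hm} studied linear agreement over random graphs.

Liu \emph{et al.} \cite{liu} introduced a model with values $\pm1$ in
which the transition can be located exactly. Their main result consists
of two propositions, one for a fixed connected graph and one for a
random graph process, each with a low-noise and a high-noise part. They
prove the four parts through four separate lemmas. At low noise, they
show for each model that the system can move toward agreement by one flip
at a time. At high noise on a fixed graph, they verify irreducibility and
aperiodicity, invoke convergence to the stationary distribution, and show
in an appendix that this distribution is symmetric. At high noise on a
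random graph, they compute the mean update by counting graphs according
to neighborhood size. Theirs is the only proof of the full result that we
know.

The model is related to the voter model of Holley and Liggett \cite{hl}.
Nakata \emph{et al.} \cite{niy} and Hassin and Peleg \cite{hp} studied
the voter model in discrete time, and Granovsky and Madras \cite{gm}
added noise to it. On a fixed graph with noise level $\eta\ge1$, the
model of \cite{liu} is in fact the linear $\epsilon$-noisy voter model
described by Vojnovic and Zhou \cite{vz}, with
$\epsilon=(\eta-1)/(2\eta)$. It is well known that the means of such
models evolve linearly.

In this paper, we prove both propositions of \cite{liu}, over their full
parameter ranges, from two short lemmas. Three observations make this
possible.
\begin{itemize}
\item The two low-noise statements are instances of a single one. The
lower bound $0$ for random graphs is the bound $1-2/D$ with $D=2$, since
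a random graph may consist of a single edge. Pushing all the noises
upward at once also spares us from controlling which nodes flip.
\item At high noise, the mean state is multiplied at each step by a
stochastic matrix and divided by $\eta$. This settles the fixed graph
with no study of its stationary distribution.
\item For random graphs that matrix is symmetric, so its entries need not
be computed.
\end{itemize}

The tools are elementary and are not ours. The idea of raising the state
sum with positive probability is in \cite[Lemmas 1 and 3]{liu}. The
one-node identity (\ref{eq:scalar}) below is in the proof of
\cite[Lemma 4]{liu}, where it is used for random graphs only. Steering a
system by a favorable choice of noise is also the method of Chen
\cite{chen} and Su \emph{et al.} \cite{su}, and the maximum principle for
Markov chains is classical \cite{ds}. Our contribution is to combine
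these so that most of the original argument becomes unnecessary. No cited
result is used in the proofs.

\textit{Organization:} Section II defines the models. Section III states
the two propositions and contains their complete proof. Section IV works
out some examples, and Section V concludes. The Appendix, which the main
proof does not use, bounds the fluctuations at high noise.

\section{Models on the graphs}

\subsection{Graphs and random graph processes}

All graphs are simple and undirected, with node set $V=\{1,\dots,N\}$,
$N\ge2$. A \emph{graph process} is a sequence $G(0),G(1),\dots$ of
independent, identically distributed graphs. The \emph{neighborhood}
$N_i(k)$ consists of node $i$ together with the nodes adjacent to it in
$G(k)$. Define the \emph{averaging matrix} $W(k)$ by
\[
W_{ij}(k)=\begin{cases}1/|N_i(k)|,& j\in N_i(k),\\ 0,&\text{otherwise,}\end{cases}
\]
and let $\overline W=\E W(k)$. These matrices are \emph{stochastic}:
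their entries are nonnegative and each row sums to one.

\subsection{System on a graph}

The \emph{state} at time $k$ is a column vector $x(k)\in\{-1,+1\}^N$,
and the \emph{state sum} is $S(k)=\sum_i x_i(k)$. The state evolves by
\begin{equation}\label{eq:update}
x_i(k+1)=\sign\,[v_i(k)+\xi_i(k)],\qquad v(k)=W(k)x(k).
\end{equation}
The noises $\xi_i(k)$ are uniform on $[-\eta,\eta]$, where $\eta>0$ is
the \emph{noise level}. The initial state has an arbitrary distribution.
The initial state, the graphs, and the noises are mutually independent,
so $x(k)$ is a time-homogeneous Markov chain. The argument of the sign
vanishes with probability zero.

The two states in which all values are equal are the \emph{consensus
states}, and all others are \emph{mixed}. The system \emph{reaches
agreement} if it enters a consensus state and stays there forever.

\subsection{Model with a fixed graph}

Here every $G(k)$ equals one connected graph $G$. We write $D\ge2$ for
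the size of its largest neighborhood.

\subsection{Model with a random graph process}

Here each edge of $G(k)$ is present with probability $p\in(0,1)$,
independently of the other edges. The proposition in \cite{liu} is stated
for $p=1/2$, with a remark on general $p$.

\section{Main results and proofs}

Propositions \ref{prop:fix} and \ref{prop:random} below are Propositions
1 and 2 of \cite{liu}, with an explicit bound added to the first. Both
lemmas hold for any graph process, so they serve both models.

\subsection{Model with a fixed graph}

\begin{prop}\label{prop:fix}
Consider a fixed connected graph whose largest neighborhood has $D$
nodes.

i) If $1-2/D<\eta\le1$, the system reaches agreement with probability
one.

ii) If $\eta>1$, then $\E S(k)\to0$. More precisely,
$|\E x_i(k)|\le\eta^{-k}$ for all $i$ and $k$, and hence
$|\E S(k)|\le N\eta^{-k}$.
\end{prop}

\begin{remark}\label{rem:half}
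In \cite{liu}, the conclusion $\E S(k)\to0$ is called
\emph{disagreement} and is paraphrased as about half of the nodes taking
each value. This is a statement about means: the expected number of
$+1$s, which is $(N+\E S(k))/2$, tends to $N/2$. The sum $S(k)$ itself
cannot converge to zero. Indeed, for $\eta>1$ there are almost surely
infinitely many times at which all noises exceed $1$, and each is
followed by the state with all values $+1$. Section IV and the Appendix
discuss when the actual proportion of $+1$s is typically near one half.
\end{remark}

\begin{lemma}\label{lem:low}
Let $d\ge2$ and $1-2/d<\eta\le1$. Suppose that for each mixed state $x$
there is a graph $H$ such that $\Pr[G(0)=H]>0$, every neighborhood of $H$
has at most $d$ nodes, and some edge of $H$ joins a $+1$ of $x$ to a $-1$
of $x$. Then the system reaches agreement with probability one.
\end{lemma}

\begin{lemma}\label{lem:high}
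If $\eta>1$, then $\E x(k+1)=\eta^{-1}\,\overline W\,\E x(k)$ for all $k$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:low}]
Since $|\xi_i(k)|<1$ almost surely, a consensus state is never left. Let
$h(x)$ be the probability that the system started at $x$ never visits a
consensus state. We must show that $h=0$.

Suppose not. Among the states that maximize $h$, choose one, $x$, with
the most $+1$s. It is mixed, because $h(x)>0$. Conditioning on the first
step gives
\[
h(x)=\sum_y \Pr[x(1)=y\mid x(0)=x]\,h(y),
\]
so every state that follows $x$ with positive probability also maximizes
$h$.

Start at $x$. With positive probability, $G(0)=H$ and $\xi_i(0)>1-2/d$
for all $i$. On this event, each node $i$ with a $+1$ in its neighborhood
has
\[
v_i(0)\ge\frac{2}{|N_i(0)|}-1\ge\frac2d-1,
\]
and so takes the value $+1$. This applies to every node that already had
the value $+1$, and to the $-1$ end of the given edge. Thus some
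maximizer has more $+1$s than $x$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:high}]
If $|v|\le1<\eta$ and $\xi$ is uniform on $[-\eta,\eta]$, then
\begin{equation}\label{eq:scalar}
\E\sign(v+\xi)=\frac{\eta+v}{2\eta}-\frac{\eta-v}{2\eta}=\frac v\eta .
\end{equation}
Apply this to (\ref{eq:update}), conditionally on $x(k)$ and $G(k)$, to
get $\E x(k+1)=\eta^{-1}\E[W(k)x(k)]$. The expectation factors because
$W(k)$ is independent of $x(k)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fix}]
i) In a mixed state, some edge of the connected graph $G$ joins opposite
values. Apply Lemma \ref{lem:low} with $H=G$ and $d=D$.

ii) Multiplication by a stochastic matrix does not increase the largest
absolute entry of a vector. By Lemma \ref{lem:high},
$\max_i|\E x_i(k)|$, which starts at most $1$, therefore shrinks by a
factor of at least $\eta$ at each step.
\end{proof}

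\subsection{Model with a random graph process}

\begin{prop}\label{prop:random}
Consider the random graph process with edge probability $p\in(0,1)$.

i) If $0<\eta\le1$, the system reaches agreement with probability one.

ii) If $\eta>1$, then $\E S(k)=\eta^{-k}\,\E S(0)$. Thus $\E S(k)$ tends
to zero with decay exponent $\ln\eta$, or vanishes identically if
$\E S(0)=0$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:random}]
i) Apply Lemma \ref{lem:low} with $d=2$, taking for $H$ a graph whose
only edge joins two nodes of opposite values.

ii) Exchanging the labels $i$ and $j$ preserves the distribution of
$G(k)$, so $\overline W_{ij}=\overline W_{ji}$. Hence the columns of
$\overline W$, like its rows, sum to one. Adding up the coordinates in
Lemma \ref{lem:high} gives $\E S(k+1)=\eta^{-1}\E S(k)$.
\end{proof}

\section{Numerical examples}

The following examples are calculations rather than simulations, and all
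have $\eta>1$.

Consider first any fixed connected graph, started with all values $+1$.
Lemma \ref{lem:high} gives $\E S(k)=N\eta^{-k}$, so the bound in
Proposition \ref{prop:fix} is attained. The exact law of Proposition
\ref{prop:random}, however, can fail on a fixed graph. On the path with
three nodes, the state $(+1,-1,+1)$ has $S(0)=1$ and $v(0)=(0,1/3,0)$, so
$\E S(1)=1/(3\eta)$.

Next consider a star with center $c$, and let $L(k)$ be the average value
of the $N-1$ leaves. By (\ref{eq:scalar}),
$\E[L(k+1)\mid x(k)]=(L(k)+x_c(k))/(2\eta)$. Since $|x_c(k)|=1$, Jensen's
inequality gives $2\eta\,\E|L(k+1)|\ge1-\E|L(k)|$. Therefore
$\limsup_k\E|L(k)|\ge1/(2\eta+1)$, and
\[
\limsup_{k\to\infty}\E|S(k)|\ge\frac{N-1}{2\eta+1}-1 .
\]
The imbalance is of order $N$ even though $\E S(k)\to0$. For arbitrary
connected graphs, ``about half'' must thus be read as in Remark
\ref{rem:half}.

For $N=500$ and $\eta=2$, this lower bound exceeds $98$. On the ring
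simulated in \cite{liu} with the same $N$ and $\eta$, the Appendix gives
$\limsup_k\E S(k)^2\le1000$, so the limiting root mean square imbalance
is below $32$.

\section{Conclusions and future work}

The phase transition of \cite{liu} rests on two one-step facts. For
$\eta\le1$, consensus states are absorbing, and agreement follows as soon
as the $+1$s can gain ground from every mixed state. For $\eta>1$, the
mean state is averaged and then divided by $\eta$. The fixed and random
models differ only in the graph $H$ supplied to the first fact and in the
symmetry of the matrix appearing in the second.

We have not addressed the question, raised in \cite{liu}, of a necessary
and sufficient condition for agreement on a given fixed graph. It would
also be useful to have sharp estimates of the time to agreement, which
the maximum principle does not supply.

\appendix

This supplement is not needed for Propositions \ref{prop:fix} and
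\ref{prop:random}. The proportion of $+1$s is $1/2+S(k)/(2N)$. We show
that, for a given $\eta>1$ and large $k$, it is close to one half in mean
square when $N$ is large compared with $D$ (fixed graph) or $1/p$ (random
graph process). The method is a routine second-moment calculation. See
Pymar and Rivera \cite{pr} for a finer study of fluctuations in a related
noisy voter model.

\begin{prop}
Let $\eta>1$. Then
\[
\limsup_{k\to\infty}\E S(k)^2\le
\begin{cases}
\dfrac{\eta^2D}{2(\eta^2-1)}\,N & \text{for a fixed connected graph,}\\[3mm]
\dfrac{\eta^2+1/p}{\eta^2-1}\,N & \text{for the random graph process.}
\end{cases}
\]
\end{prop}

\begin{proof}
Let $\one$ be the all-ones column vector, let $'$ denote transposition,
and let $\|\cdot\|$ be the Euclidean norm. Put
$e(k)=x(k+1)-\eta^{-1}v(k)$. Given the states and graphs up to time $k$,
the coordinates of $e(k)$ are independent, have mean zero by
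(\ref{eq:scalar}), and have variance at most one.

\emph{Fixed graph.} Write $W$ for the constant averaging matrix.
Iterating gives
\[
S(k)=\eta^{-k}\one'W^kx(0)+\sum_{s=0}^{k-1}\eta^{-s}\one'W^se(k-1-s).
\]
The variables $e_i(t)$ are orthogonal to each other and to functions of
$x(0)$, so
\[
\E S(k)^2\le\eta^{-2k}N^2+\sum_{s=0}^{k-1}\eta^{-2s}\|\one'W^s\|^2 .
\]
The row vector $n$ of neighborhood sizes satisfies $nW=n$, and
$\one'\le n/2$ entrywise. Hence $\one'W^s\le n/2$, and the entries of
$\one'W^s$ lie in $[0,D/2]$. They sum to $N$, so
$\|\one'W^s\|^2\le ND/2$. Summing the geometric series gives the first
bound.

\emph{Random graph process.} Let $M=\E[W(k)'W(k)]$. By relabeling, all
diagonal entries of $M$ equal some $\alpha$, and all other entries equal
some $\beta\ge0$. Since $|N_i(k)|-1$ is binomial with parameters $N-1$
and $p$,
\[
N\alpha=\sum_i\E\frac1{|N_i(k)|}=\frac{1-(1-p)^N}{p}\le\frac1p .
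\]
Moreover $\beta\le\alpha$, because $W_{ij}(k)W_{il}(k)\le W_{ij}(k)^2$.
Thus $N^2\beta\le\one'M\one=N$, and
\[
\E\big[\|v(k)\|^2\mid x(k)\big]=N\alpha+\beta\,(S(k)^2-N)
\le\frac1p+\frac{S(k)^2}{N}.
\]
The properties of $e(k)$ and the Cauchy--Schwarz inequality now give
\[
\E S(k+1)^2\le N+\eta^{-2}\,\E(\one'v(k))^2
\le N+\eta^{-2}\Big(\frac Np+\E S(k)^2\Big).
\]
Taking upper limits, which are finite since $|S(k)|\le N$, gives the
second bound.
\end{proof}

\end{document}
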